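# DEXR-LI: A Minimax-Optimal Uniform Last-Iterate Guarantee for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed exploration (DEXR) follows an exploitation policy and, with probability $p$ per step, hands control to an exploration policy. In a $d$-dimensional linear MDP with horizon $H$, its existing guarantee is that a randomly drawn iterate is $\epsilon$-optimal after $\tilde O(d^3H^4/(p\epsilon^2))$ episodes. Such a guarantee allows poor policies to be executed arbitrarily late. We introduce DEXR-LI, an instance of delayed exploration with a uniform **L**ast-**I**terate guarantee. With high probability, simultaneously for all $\epsilon\in(0,1]$, *every* episode after the first $\tilde O(d^2H^3(\epsilon^{-2}+p^{-1}))$ executes an $\epsilon$-optimal deterministic policy. The bound is the same for every exploration factor $\beta\in[4,\infty]$, and it is minimax optimal up to logarithms whenever $\epsilon\le\sqrt p$. To our knowledge, this is the first minimax-optimal uniform last-iterate bound for linear MDPs. It also improves their uniform-PAC bound from $\tilde O(d^3H^5/\epsilon^2)$ to $\tilde O(d^2H^3/\epsilon^2)$. The result is statistical: we do not give a polynomial-time implementation.

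## 1 Introduction

A reinforcement learning (RL) agent learns from the same episodes on which it is judged. It must try uncertain actions to improve, while its users expect its behavior to become reliable over time.

The DEXR framework (Anonymous) assigns these goals to two policies. An exploitation policy starts each episode, and a curiosity-driven policy takes over at a geometric time. For linear MDPs, Theorem 5.3 of that paper shows that its instance DEXR-UCB finds an $\epsilon$-optimal policy, with constant probability, at cost $\tilde O(d^3H^4/(p\epsilon^2))$.

Sharper rates are known for linear MDPs, but they too control an average over episodes. Uniform-PAC bounds (Dann et al., 2017) go further and limit the number of $\epsilon$-suboptimal episodes for all $\epsilon$ at once. They still do not say when these episodes occur. The uniform last-iterate (ULI) criterion of Liu et al. (2024) does, because it bounds the suboptimality of each executed policy. A learner meeting it must keep gathering information while using only policies that are already nearly optimal. This leads to our question: *Can every episode be as good as the minimax rate allows?*

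**Our contributions**

- We design DEXR-LI, whose exploitation policy is nearly greedy for the most informative value estimate consistent with the data. It needs neither a target accuracy nor an episode budget.
- We prove a ULI guarantee at the rate $\tilde O(d^2H^3/\epsilon^2)$. Delay adds $\tilde O(d^2H^3/p)$ episodes once, and the exploration factor does not enter the bound.
- We deduce the optimal uniform-PAC rate for linear MDPs, and include a proof of the matching lower bound.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 present the algorithm and its guarantees, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Works

Jin et al. (2020) analyzed LSVI-UCB, on which DEXR-UCB is built. Wang et al. (2024) develop the same repositioning mechanism. ELEANOR (Zanette et al., 2020) obtains the optimal dependence on $d$ by optimizing over all consistent value functions. He et al. (2023) and Agarwal et al. (2023) obtain the minimax leading term, and Zhao et al. (2026) reduce the lower-order term. The table converts these regret bounds to episode counts, omitting logarithms.

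| Method | Episodes, $\epsilon\le1$ | Guarantee |
|---|---|---|
| DEXR-UCB | $d^3H^4/(p\epsilon^2)$ | random iterate |
| ELEANOR | $d^2H^4/\epsilon^2$ | random iterate |
| He et al. (2023) | $d^2H^3/\epsilon^2+d^7H^8/\epsilon$ | random iterate |
| Agarwal et al. (2023) | $d^2H^3/\epsilon^2+d^6H^6/\epsilon$ | random iterate |
| Zhao et al. (2026) | $d^2H^3/\epsilon^2+d^5H^4/\epsilon$ | random iterate |
| He et al. (2021) | $d^3H^5/\epsilon^2$ | uniform-PAC |
| **DEXR-LI** | $d^2H^3(\epsilon^{-2}+p^{-1})$ | **every later episode, all $\epsilon$** |

Liu et al. (2024) prove ULI bounds for bandits and tabular MDPs. They also show that an optimistic algorithm with a near-optimal uniform-PAC bound need not have a near-optimal ULI bound. Tran et al. (2026) study last iterates in constrained MDPs, and Dann et al. (2019) introduce policy certificates.

Several of our tools come from earlier work.

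- Optimization over consistent value functions follows ELEANOR and GOLF (Jin et al., 2021). Disagreement as an intrinsic reward follows Pathak et al. (2019).
- Our tests combine betting supermartingales (Waudby-Smith & Ramdas, 2024) with families of test functions, as in Zhang et al. (2021).
- Comparison with the variance of the optimal value goes back to Azar et al. (2017). Xi & Xie (2026) combine it with the error-to-variance ratio used in Lemma A.1, under generative access.
- Our damped sum of intrinsic rewards has the form of the first-mark probability of Huang & Cheng (2026).
- Lemma C.1 adapts the pigeonhole argument of Russo & Van Roy (2013) and uses barycentric spanners (Awerbuch & Kleinberg, 2008).

The new component is the exploitation plan of Section 4, which learns at the minimax rate while executing only certified policies.

## 3 Preliminaries

Consider an episodic MDP with horizon $H$, a measurable state space, a finite action set of any size, and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are deterministic and are observed when collected. Write $z=(s,a)$ and $P_hV(z)=\mathbb E[V(s_{h+1})\mid z_h=z]$.

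**Assumption 3.1** (Linear MDP; Jin et al., 2020). *There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $P_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot)$ and $r_h(z)=\phi(z)^\top\theta_h$. The vectors $\theta_h$ and the vectors of finite signed measures $\mu_h$ are unknown.*

Policies are deterministic and Markov unless stated otherwise. We write $V_h^\pi$ for the value of $\pi$, and $V_h^\star,Q_h^\star,\pi^\star$ for the optimal values and policy. A policy is $\epsilon$-optimal if $V_1^\star(s_1)-V_1^\pi(s_1)\le\epsilon$.

Let $\mathcal L$ be the set of functions $\phi(\cdot)^\top w$ with values in $[0,1]$. It contains $P_hV$ for every measurable $V$ with values in $[0,1]$. It is a closed subset of the unit ball of a normed space of dimension at most $d$. Hence it is compact and has a supremum-norm $\eta$-net of size at most $(3/\eta)^d$ for $\eta\le1$.

For $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, set
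$$\iota_k=\log(8dHk),\qquad \gamma_k=c_0\big(d\iota_k^2+\log(1/\delta)\big),\qquad D_k=d\gamma_k\iota_k^3 .$$
The symbol $\lesssim$ hides absolute constants.

**Scaling.** In Section 4 and Appendix A, rewards are divided by $H$, so values lie in $[0,1]$. The accuracy $\epsilon$ always refers to the original scale.

## 4 Delayed Exploration with Last-Iterate Control

**Confidence sets.** A *target* is a function $Y(z,s')\in[0,1]$ whose conditional mean we want to estimate. Let $\psi(x)=x-x^2$, and let $\mathcal T$ consist of the test functions
$$t=\frac{\ell_1-\ell_2}{6\big(|\ell_1-\ell_2|+|\ell_3-\ell_4^2|+1/H\big)},\qquad \ell_1,\dots,\ell_4\in\mathcal L .$$
With $(z_h^i,s_{h+1}^i)$ the step-$h$ transition of episode $i$, define
$$\mathcal C_{k,h}(Y)=\Big\{q\in\mathcal L:\ \max_{t\in\mathcal T}\sum_{i<k}\psi\Big(t(z_h^i)\big[q(z_h^i)-Y(z_h^i,s_{h+1}^i)\big]\Big)\le\gamma_k\Big\},$$
and let $\bar{\mathcal C}_{k,h}(Y)=\bigcap_{n\le k}\mathcal C_{n,h}(Y)$.

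**Hypotheses and intrinsic rewards.** A *hypothesis* is a sequence $f=(Q_h^f)_{h\le H}$ in $\mathcal L$ with $Q_h^f\le(H-h+1)/H$. Put $V_h^f(s)=\max_aQ_h^f(s,a)$, $V_{H+1}^f=0$ and $g_h^f=V_h^f-Q_h^f$. Let $\pi^f$ be its greedy policy. The consistent hypotheses and the available intrinsic rewards are
$$\mathcal F_k=\{f:\ Q_h^f\in\bar{\mathcal C}_{k,h}(r_h+V_{h+1}^f)\text{ for all }h\},$$
$$\Xi_{k,h}=\{|Q_h^f-q|:\ f\in\mathcal F_k,\ q\in\bar{\mathcal C}_{k,h}(r_h+V_{h+1}^f)\}.$$

**Plans.** For $Q,u\in\mathcal L$, a function $b$ with values in $[0,1]$, and $\lambda\in(0,\infty]$, define
$$M_\lambda[Q,b,u](s)=\max_a\Big\{b(s,a)+(1-b(s,a))u(s,a)-\frac{\max_{a'}Q(s,a')-Q(s,a)}{\lambda}\Big\}. \tag{1}$$
This lies in $[0,1]$, since a greedy action pays no penalty. For finite $\lambda$, the maximizing action maximizes the extrinsic value plus $\lambda$ times an intrinsic value.

An *exploration plan* at episode $k$ consists of $f\in\mathcal F_k$ and, for each $h$, functions $b_h\in\Xi_{k,h}$ and $w_h\in\bar{\mathcal C}_{k,h}(W_{h+1})$, where
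$$W_{H+1}=0,\qquad W_h=M_\beta[Q_h^f,b_h,w_h].$$
Its policy takes the maximizing action in (1). Let $\Delta_k$ be the largest $W_1(s_1)$ over these plans. The set of exploration plans shrinks with $k$, so $\Delta_k$ is nonincreasing.

For $k$ in epoch $m$, meaning $2^{m-1}\le k<2^m$, set $\zeta_k=H^{-2m}2^{-m^2}$. An *exploitation plan* is an exploration plan together with functions $u_h\in\mathcal C_{k,h}(U_{h+1})$, where
$$U_{H+1}=0,\qquad U_h=\min\{W_h,\ M_{\zeta_k}[Q_h^f,b_h,u_h]\}.$$
Its policy takes the maximizing action in $M_{\zeta_k}$. That maximum is nonnegative, so the policy is *$\zeta_k$-greedy for $f$*: each action it takes has $g_h^f\le\zeta_k$. Let $\Gamma_k$ be the largest $U_1(s_1)$ over these plans.

**Algorithm 1** DEXR-LI

**Require:** truncation probability $p\in(0,1]$, exploration factor $\beta\in[4,\infty]$, confidence level $\delta$.

For $k=1,2,\dots$:

1. Let $\pi_k^{ext}$ be the policy of an exploitation plan attaining $\Gamma_k$.
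2. Let $\pi_k^{int}$ be the policy of an exploration plan attaining $\Delta_k$.
3. Draw $L_k$ independently, with $\Pr(L_k=l)=p(1-p)^l$ for $l\ge0$.
4. If $\Delta_k>1/H$, follow $\pi_k^{ext}$ for $\min\{L_k,H\}$ steps and $\pi_k^{int}$ afterwards. Otherwise follow $\pi_k^{ext}$ throughout.
5. Store the transitions and rewards.

Let $\pi_k$ be the policy executed in episode $k$, given $L_k$. Both optimizations have continuous objectives and compact feasible sets, and we fix measurable tie-breaking rules. If a feasible set is empty, the agent acts arbitrarily.

**Design Choice: Exploit the most informative hypothesis.** The exploitation policy is greedy for an extrinsic value estimate, up to a vanishing tolerance. Curiosity only selects the estimate and breaks near-ties. Since $\Gamma_k$ maximizes over all consistent hypotheses, one small value of $\Gamma_k$ certifies all their greedy policies for every later episode.

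**Design Choice: A shrinking tolerance.** The value of an exactly greedy policy is discontinuous in $f$, which obstructs covering arguments. The tolerance $\zeta_k$ restores continuity at a logarithmic cost. It shrinks fast enough for each epoch to certify every policy allowed in the next.

**Design Choice: Cap $U$ by $W$.** The minimax rate requires each target to have small variance under all earlier policies. The exploration phase establishes this for $W$ and $V^f$. The cap $U\le W$ passes it on to targets introduced arbitrarily late, so exploration never has to resume.

## 5 Results

### 5.1 Uniform Last-Iterate Guarantee

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Under Assumption 3.1, fix any $p\in(0,1]$, $\beta\in[4,\infty]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold simultaneously for all $k\ge1$.*

*(a) For every $\epsilon\in(0,1]$, if*
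$$k\ge C\,D_kH^3\Big(\frac1{\epsilon^2}+\frac1p\Big),$$
*then the executed policy $\pi_k$ equals $\pi_k^{ext}$ and is $\epsilon$-optimal. The greedy policy of every $f\in\mathcal F_k$ is also $\epsilon$-optimal.*

*(b) For every $\epsilon\in(1,H]$, if $k\ge CD_kH^3/(p\epsilon)$, then $\pi_k^{ext}$ is $\epsilon$-optimal.*

Since $D_k\lesssim d(d+\log(1/\delta))\iota_k^5$, the condition in (a) holds for all $k\ge K(\epsilon)$, where
$$K(\epsilon)=O\Big(d\big(d+\log\tfrac1\delta\big)H^3\big(\epsilon^{-2}+p^{-1}\big)\log^5\frac{8dH\log(e/\delta)}{p\epsilon}\Big).$$

**Corollary 5.2** (Uniform-PAC). *With probability at least $1-\delta$, for all $\epsilon\in(0,1]$, at most $K(\epsilon)$ episodes of the infinite run execute a policy that is not $\epsilon$-optimal. For constant $p$, this is $\tilde O(d^2H^3/\epsilon^2)$.*

Compared with DEXR-UCB, Theorem 5.1 saves a factor $dH$, separates $1/p$ from $1/\epsilon^2$, and replaces one random iterate by all later iterates. The DEXR-UCB bound is worded in steps, although its regret analysis yields that number of episodes. Under the literal reading, our $HK(\epsilon)$ steps still save a factor $d$, up to logarithms.

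### 5.2 Optimality

The rate cannot be improved even for a learner that explores freely and returns a single policy. The next statement is the PAC form of the lower bound of Zhou et al. (2021). It uses their construction, and we prove it in Appendix B for completeness.

**Proposition 5.3.** *Let $d,H\ge3$ and $\epsilon\le H/3072$. For any learner using at most $(d-2)^2H^3/(32\cdot1536^2\epsilon^2)$ episodes, there is a linear MDP on which its output fails to be $\epsilon$-optimal with probability at least $1/7$.*

Within this range, Theorem 5.1(a) is therefore optimal up to logarithms whenever $\epsilon\le\sqrt p$. The same holds for Corollary 5.2, because a uniformly random iterate among the first $20K(\epsilon)$ fails with probability at most $1/20+\delta$.

## 6 Conclusion & Discussion

In linear MDPs, making every episode near-optimal, at all accuracies $\epsilon\le1$ at once, costs only logarithmic factors more than finding one near-optimal policy. Under delayed exploration, the separate exploration policy is needed for only $\tilde O(d^2H^3/p)$ episodes.

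Our theorem concerns DEXR-LI and makes no new claim about DEXR-UCB. Like ELEANOR, DEXR-LI solves nonconvex programs, whereas the other methods in the table are computationally efficient. We give no per-episode guarantee for the behavior while the exploration policy is active. We also do not show that the additive $1/p$ term or the bound in part (b) is tight.

## A Proof of Theorem 5.1

Write $R(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)$ in the rescaled MDP, so that $\pi$ is $\epsilon$-optimal exactly when $HR(\pi)\le\epsilon$. The expectation $\mathbb E_\pi$ is over a trajectory of $\pi$ from $s_1$.

Let $\mathcal Y_{n,h}$ consist of the targets of the following three forms, where $Q,Q',q,w,u\in\mathcal L$ and $b=|Q'-q|$:

- $r_h(z)+\max_aQ(s',a)$, with $Q\le1-1/H$;
- $M_\beta[Q,b,w](s')$;
- $\min\{M_\beta[Q,b,w],M_{\zeta_n}[Q,b,u]\}(s')$.

These include all targets used in episode $n$, and the first two forms do not depend on $n$. Let $m_Y(z)$ and $\sigma_Y^2(z)$ be the conditional mean and variance of $Y$ under $P_h$. By Assumption 3.1, $m_Y\in\mathcal L$ and $\sigma_Y^2=\ell-\ell'^2$ for some $\ell,\ell'\in\mathcal L$.

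**Lemma A.1** (High-probability event). *With probability at least $1-\delta/2$, the following hold for all $n,h$ and $Y\in\mathcal Y_{n,h}$.*

*(i) $m_Y\in\mathcal C_{n,h}(Y)$.*

*(ii) For every $q\in\mathcal C_{n,h}(Y)$, setting $e=q-m_Y$ and $\chi=e^2/(|e|+\sigma_Y^2+1/H)$, we have*
$$\sum_{i<n}\mathbb E_{\pi_i}\chi(z_h)\le24\gamma_n .$$

*Proof.* Fix $n$ and $h$. Conditionally on the earlier episodes and $L_i$, episode $i$ is a trajectory of $\pi_i$. For fixed $t,q,Y$, let $X_i=t(z_h^i)[q(z_h^i)-Y(z_h^i,s_{h+1}^i)]$, so $|X_i|\le1/6$. For $|x|\le1/6$,
$$\exp\psi(x)\le1+x,\qquad \exp(-\psi(x))\le1-x+3x^2 .$$

If $q=m_Y$, then $X_i$ has conditional mean zero. Thus $\exp\sum_i\psi(X_i)$ is a supermartingale, and
$$\Pr\Big(\sum_{i<n}\psi(X_i)>\gamma_n/2\Big)\le\exp(-\gamma_n/2). \tag{2}$$

For general $q$, choose $t=e/(6(|e|+\sigma_Y^2+1/H))\in\mathcal T$. Given also $z_h^i$, the mean of $X_i$ is $\chi/6$, and its second moment is $t^2(e^2+\sigma_Y^2)\le\chi/36$. The conditional mean of $\exp(-\psi(X_i))$ is therefore at most $1-\chi/12$. Averaging over $z_h^i$ gives at most $\exp(-\mathbb E_{\pi_i}\chi/12)$. Hence
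$$\Pr\Big(\sum_{i<n}\big[\tfrac1{12}\mathbb E_{\pi_i}\chi-\psi(X_i)\big]>\gamma_n/2\Big)\le\exp(-\gamma_n/2). \tag{3}$$

The pair $(Y,t)$ in (2) and the pair $(Y,q)$ in (3) are each described by at most nine elements of $\mathcal L$. In supremum norm, $Y$, $m_Y$ and $\sigma_Y^2$ are $O(1/\zeta_n)$-Lipschitz in these elements. The denominators of $t$ and $\chi$ are at least $1/H$ and dominate their numerators. Each summand is therefore $O(H/\zeta_n)$-Lipschitz.

A net of radius $c\zeta_n/(Hn)$, for a small absolute $c$, approximates both sums to within $1\le\gamma_n/2$. Its log-cardinality is $O(d\iota_n^2)$, because $\log(1/\zeta_n)=O(\iota_n^2)$. For $c_0$ large enough, a union bound over the net has failure probability at most $\delta/(4Hn^2)$. These probabilities sum to at most $\delta/2$ over $n$ and $h$.

Outside these failures, the sums in (2) and (3) are at most $\gamma_n$ for all parameters. The first bound is (i). Adding the inequality that defines $\mathcal C_{n,h}(Y)$ to the second gives (ii). ∎

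From now on we work on this event. It implies that $f^\star=(Q_h^\star)_h$ lies in every $\mathcal F_k$. For $f\in\mathcal F_k$, it also implies that the Bellman error
$$e_h^f=Q_h^f-r_h-P_hV_{h+1}^f$$
satisfies $|e_h^f|\in\Xi_{k,h}$.

For a policy $\pi$, a hypothesis $f$, and functions $b=(b_h)$ with values in $[0,1]$, define $B_{H+1}^\pi=G_{H+1}^\pi=0$ and
$$B_h^\pi(s)=b_h+(1-b_h)P_hB_{h+1}^\pi,\qquad G_h^\pi(s)=g_h^f+(1-b_h)P_hG_{h+1}^\pi .$$
The right sides are evaluated at $(s,\pi_h(s))$. Write $B^\pi(b)=B_1^\pi(s_1)$ and $G^\pi(f,b)=G_1^\pi(s_1)$. Then
$$0\le B_h^\pi\le1,\qquad B_h^\pi\ge P_hB_{h+1}^\pi,\qquad 0\le G^\pi(f,b)\le\mathbb E_\pi\sum_hg_h^f .$$
In particular, $G^\pi(f^\star,b)\le R(\pi)$.

**Lemma A.2** (Damped value difference). *For $b=|e^f|$, every policy $\pi$ and every $h$, pointwise,*
$$|V_h^f-V_h^\pi-G_h^\pi|\le2B_h^\pi .$$

*Proof.* Let $E_h=V_h^f-V_h^\pi-G_h^\pi$. The recursions give
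$$E_h=e_h^f+b_hP_h(V_{h+1}^f-V_{h+1}^\pi)+(1-b_h)P_hE_{h+1}.$$
Thus $|E_h|\le2b_h+(1-b_h)P_h|E_{h+1}|$, and backward induction finishes the proof. ∎

Apply the lemma to $\pi^\star$, for which $G\ge0$, and to $\pi^f$, for which $G=0$. With $b=|e^f|$, this gives
$$V_h^\star-V_h^f\le2B_h^{\pi^\star},\qquad V_h^f-V_h^\star\le V_h^f-V_h^{\pi^f}\le2B_h^{\pi^f}. \tag{4}$$
If $\pi$ is $\zeta$-greedy for $f$, then $G^\pi(f,b)\le H\zeta$, and so
$$R(\pi)\le2B^{\pi^\star}(|e^f|)+2B^\pi(|e^f|)+H\zeta. \tag{5}$$

**Lemma A.3** (Certificates). *For $f\in\mathcal F_k$, $b_h\in\Xi_{k,h}$ and every policy $\pi$,*
$$B^\pi(b)\le\Delta_k+G^\pi(f,b)/\beta,\qquad B^\pi(b)\le\Gamma_k+G^\pi(f,b)/\zeta_k .$$

*Proof.* Going backward in $h$, choose $w_h=P_hW_{h+1}$ and $u_h=P_hU_{h+1}$. Lemma A.1(i) shows that both plans are feasible. Since $\zeta_k\le\beta$ and $u_h\le w_h$, we have $M_{\zeta_k}[Q_h^f,b_h,u_h]\le W_h$, so the cap is inactive. Substituting the action $\pi_h(s)$ in (1) gives, by induction,
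$$W_h\ge B_h^\pi-G_h^\pi/\beta,\qquad U_h\ge B_h^\pi-G_h^\pi/\zeta_k .$$
Finally, $W_1(s_1)\le\Delta_k$ and $U_1(s_1)\le\Gamma_k$. ∎

Set $\rho_k(\pi)=\Delta_k+R(\pi)/\beta$. Taking $f=f^\star$ in Lemma A.3 gives
$$B^\pi(b)\le\rho_k(\pi)\quad\text{for all }\pi\text{ and all }b_h\in\Xi_{k,h}. \tag{6}$$
By (5), (6) and $\beta\ge4$, we have $R(\pi_k^{ext})\le4\Delta_k+R(\pi_k^{ext})/2+H\zeta_k$. Since $H\zeta_k\le1/(Hk)$,
$$R(\pi_k^{ext})\le8\Delta_k+2/(Hk). \tag{7}$$

Let $\sigma_h^{\star2}(z)$ be the variance of $V_{h+1}^\star$ under $P_h(\cdot\mid z)$.

**Lemma A.4** (Variance of future targets). *Let $j\ge k$. Let $Y$ be $r_h+V_{h+1}^f$ for some $f\in\mathcal F_j$, or the function $W_{h+1}$ or $U_{h+1}$ of a plan at episode $j$. Then, for every policy $\pi$,*
$$\mathbb E_\pi\sigma_Y^2(z_h)\le2\,\mathbb E_\pi\sigma_h^{\star2}(z_h)+16\rho_k(\pi).$$

*Proof.* Write $\rho=\rho_k(\pi)$. Hypotheses and exploration plans that are feasible at $j$ are feasible at $k$. We show that, for every $h$,
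$$\mathbb E_\pi|V_h^f-V_h^\star|(s_h)\le8\rho,\qquad \mathbb E_\pi W_h(s_h)\le2\rho. \tag{8}$$
This suffices. The variance of $V_{h+1}^f$ is at most $2\sigma_h^{\star2}+2P_h|V_{h+1}^f-V_{h+1}^\star|$. Since $0\le U\le W\le1$, the variances of $U_{h+1}$ and $W_{h+1}$ are at most $P_hW_{h+1}$.

*First bound.* Use $b=|e^f|$, and put $x=\mathbb E_\pi B_h^{\pi^\star}(s_h)$ and $y=\mathbb E_\pi B_h^{\pi^f}(s_h)$. Let $\pi'$ and $\pi''$ follow $\pi$ before step $h$, and then follow $\pi^\star$ and $\pi^f$ respectively. Then $R(\pi')\le R(\pi)$, and (4) gives
$$R(\pi'')=R(\pi')+\mathbb E_\pi(V_h^\star-V_h^{\pi^f})(s_h)\le R(\pi)+2x+2y .$$
The inequality $B_l\ge P_lB_{l+1}$ and (6) now yield
$$x\le B^{\pi'}(b)\le\rho,\qquad y\le B^{\pi''}(b)\le\rho+(x+y)/2 .$$
Thus $y\le3\rho$. By (4), $\mathbb E_\pi|V_h^f-V_h^\star|\le2x+2y\le8\rho$.

*Second bound.* Let $f$ be the plan's hypothesis. Keep the plan unchanged from step $h$ onward. At each step $l<h$, use $b_l=|e_l^f|$ and the exact backup $w_l=P_lW'_{l+1}$. This is a feasible plan, whose values satisfy $W'_h=W_h$.

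Let $G_l^\pi$ be defined from $f$ and $|e^f|$. Since $b+(1-b)v\ge v$ for $b,v\in[0,1]$, backward induction from $l=h$ gives
$$W'_l(s)\ge\mathbb E_\pi[W_h(s_h)\mid s_l=s]-G_l^\pi(s)/\beta .$$
Therefore $\mathbb E_\pi W_h(s_h)\le\Delta_k+G^\pi(f,|e^f|)/\beta$.

Lemma A.3 gives $B^{\pi^f}(|e^f|)\le\Delta_k$, so (4) gives $V_1^f(s_1)\le V_1^\star(s_1)+2\Delta_k$. By Lemma A.2 and (6),
$$G^\pi(f,|e^f|)\le R(\pi)+2\Delta_k+2\rho\le2R(\pi)+4\Delta_k .$$
As $\beta\ge4$, we conclude that $\mathbb E_\pi W_h(s_h)\le2\rho$. ∎

Let $k_0$ be the first episode with $\Delta_k\le1/H$, or $\infty$ if there is none. Call episode $k$ *pure* if $k\ge k_0$ or $L_k=0$. A pure episode executes the policy of a single plan. This is the exploitation plan if $k\ge k_0$, and the exploration plan otherwise.

At each step $h$, that plan provides four pairs $(q,Y)$ with $q\in\mathcal C_{k,h}(Y)$:

- the pair $(Q_h^f,\ r_h+V_{h+1}^f)$;
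- the two functions whose absolute difference is $b_h$, each paired with their common target;
- the pair $(u_h,U_{h+1})$ if $k\ge k_0$, and $(w_h,W_{h+1})$ otherwise.

Let $A_k$ be the sum of $\mathbb E_{\pi_k}|q-m_Y|(z_h)$ over all steps and all four pairs. Abbreviate $\rho_k=\rho_k(\pi_k)$.

**Lemma A.5** (On-policy error). *Let $k$ be pure. If $k<k_0$, then $\Delta_k\le A_k$ and $\rho_k\le2A_k$. If $k\ge k_0$, then $\Gamma_k\le A_k$ and $\rho_k\le4/H$.*

*Proof.* By the triangle inequality, $b_h$ is at most the sum of the errors of its two defining functions.

Suppose $k<k_0$. At the executed action,
$$W_h\le b_h+|w_h-P_hW_{h+1}|+P_hW_{h+1}-g_h^f/\beta .$$
Telescoping gives $\Delta_k+\bar g/\beta\le A_k$, where $\bar g=\mathbb E_{\pi_k}\sum_hg_h^f$. Moreover,
$$V_1^f(s_1)-V_1^{\pi_k}(s_1)=\bar g+\mathbb E_{\pi_k}\sum_he_h^f\le\bar g+A_k .$$
By (4) and (6), $V_1^\star(s_1)-V_1^f(s_1)\le2\Delta_k$. Hence $\rho_k\le\frac32\Delta_k+\bar g/\beta+A_k/4\le2A_k$.

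Suppose $k\ge k_0$. At the executed action, $U_h\le b_h+|u_h-P_hU_{h+1}|+P_hU_{h+1}$. Telescoping gives $\Gamma_k\le A_k$. By (7), $R(\pi_k)\le10/H$, so $\rho_k\le4/H$. ∎

**Lemma A.6** (Cumulative error). *For every $n$ and every set $I\subseteq\{1,\dots,n\}$ of pure episodes,*
$$\sum_{i\in I}A_i\lesssim\sqrt{D_nH\sum_{i\in I}(1+H\rho_i)}+D_nH .$$

*Proof.* Fix $h$ and one of the four pairs. Let $(q_j,Y_j)$ be that pair in episode $j\in I$, and let $e_j=q_j-m_{Y_j}$. Put
$$a_{ij}=\mathbb E_{\pi_i}|e_j(z_h)|,\qquad v_{i,h}=2\,\mathbb E_{\pi_i}\sigma_h^{\star2}+16\rho_i+1/H\in[1/H,32].$$
For $i<j$, Cauchy–Schwarz and Lemma A.4 give
$$a_{ij}^2\le(a_{ij}+v_{i,h})\ \mathbb E_{\pi_i}\frac{e_j^2}{|e_j|+\sigma_{Y_j}^2+1/H}.$$
By Lemma A.1(ii), $\sum_{i\in I,\,i<j}a_{ij}^2/(a_{ij}+v_{i,h})\le24\gamma_n$. Lemma C.1 then gives
$$\sum_{j\in I}a_{jj}\lesssim\sqrt{D_n\sum_{i\in I}v_{i,h}}+D_n .$$
Sum over the pairs and over $h$, and apply Cauchy–Schwarz in $h$. Lemma C.2 gives $\sum_hv_{i,h}\le5+16H\rho_i$, which completes the proof. ∎

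**Proof of Theorem 5.1.** Let $N_n=|\{i\le n:L_i=0\}|$. The process $\exp(pn/2-N_n)$ is a supermartingale, since $\mathbb E\exp(-\mathbf 1\{L_i=0\})\le\exp(-p/2)$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
$$N_n\ge pn/2-\log(2/\delta)\quad\text{for all }n. \tag{9}$$
We intersect this event with that of Lemma A.1.

*Step 1: the exploration policy is retired.* Let $n<k_0$, $I=\{i\le n:L_i=0\}$ and $S=\sum_{i\in I}A_i$. Lemmas A.5 and A.6 give
$$S\lesssim\sqrt{D_nHN_n}+H\sqrt{D_nS}+D_nH .$$
Solving for $S$ and using the monotonicity of $\Delta$, we obtain
$$N_n\Delta_n\le S\lesssim\sqrt{D_nHN_n}+D_nH^2. \tag{10}$$
Since $\Delta_n>1/H$, this forces $N_n\lesssim D_nH^3$. By (9),
$$n<k_0\quad\Longrightarrow\quad n\lesssim D_nH^3/p. \tag{11}$$

*Step 2: the previous epoch contains a small certificate.* Let $k$ satisfy the condition in (a), with $C$ large. Applying (11) to $n=\lfloor k/4\rfloor$ shows that $k_0\le k/4$. In particular, $\pi_k=\pi_k^{ext}$.

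Let $k$ lie in epoch $m$, and let $I$ be epoch $m-1$. Its first episode and its length both equal $2^{m-2}>k/4$. Every episode of $I$ therefore comes after $k_0$. Lemmas A.5 and A.6 give $\sum_{i\in I}\Gamma_i\lesssim\sqrt{D_kHk}+D_kH$. Since $k\ge D_kH$, some $i\in I$ satisfies
$$\Gamma_i\lesssim\sqrt{D_kH/k}. \tag{12}$$

*Step 3: this certificate covers episode $k$.* Let $\pi$ be any $\zeta_k$-greedy policy for any $f\in\mathcal F_k$. This includes $\pi_k$ and every $\pi^f$. Since $\mathcal F_k\subseteq\mathcal F_i$, we have $|e_h^f|\in\Xi_{i,h}$. Apply the second inequality of Lemma A.3 at episode $i$, first with $(f^\star,\pi^\star)$ and then with $(f,\pi)$:
$$B^{\pi^\star}(|e^f|)\le\Gamma_i,\qquad B^\pi(|e^f|)\le\Gamma_i+H\zeta_k/\zeta_i .$$
The schedule gives $H\zeta_k/\zeta_i=H^{-1}2^{-(2m-1)}\le1/(Hk)$. By (5) and (12),
$$HR(\pi)\le4H\Gamma_i+3/k\lesssim\sqrt{D_kH^3/k}.$$
For $C$ large, this is at most $\epsilon$. Part (a) follows.

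*Step 4: accuracies above one.* For $1<\epsilon\le10$, enlarge the constant and apply (a) with accuracy $1$. Now let $\epsilon>10$. If $k\ge k_0$, then (7) gives $HR(\pi_k^{ext})\le10$. If $k<k_0$, then (9) and the condition in (b) give $N_k\ge pk/4$. By (7) and (10),
$$HR(\pi_k^{ext})\lesssim\sqrt{\frac{D_kH^3}{pk}}+\frac{D_kH^3}{pk}\le\sqrt{\epsilon/C}+\epsilon/C .$$
For $C$ large, this shows $HR(\pi_k^{ext})\le\epsilon$, which proves (b). ∎

## B Proof of Proposition 5.3

Let $m=d-2$ and $\kappa=1536\epsilon/H\le1/2$. The initial state $x$ has reward $0$, and an absorbing state $y$ has reward $1$. Actions are $a\in\{\pm1\}^m$. For unknown $\omega_h\in\{\pm1\}^m$, set
$$P_h(y\mid x,a)=\frac{1+\kappa\langle\omega_h,a\rangle/m}{H}.$$
This is a linear MDP with $\phi(x,a)=(a/\sqrt{2m},\,1/\sqrt2,\,0)$, with $\phi(y,a)=\theta_h=(0,0,1)$, and with
$$\mu_h(y)=\big(\kappa\sqrt{2/m}\,\omega_h/H,\ \sqrt2/H,\ 1\big),\qquad \mu_h(x)=(0,\sqrt2,1)-\mu_h(y).$$

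Every policy remains at $x$ throughout with probability at least $(1-3/(2H))^H\ge1/8$. Hence $V_{h+1}^\star(y)-V_{h+1}^\star(x)\ge(H-h)/8$. At a step $h\le H/2$, an action differing from $\omega_h$ in $j$ coordinates therefore has optimality gap at least $\kappa j/(8m)$.

At $x$, any output policy, even a randomized or history-dependent one, is a distribution over action sequences. Let $Z\in[0,1]$ be its expected fraction of wrong coordinates among the steps $h\le H/2$. Its suboptimality is at least
$$\kappa\lfloor H/2\rfloor Z/64\ge\kappa HZ/192=8\epsilon Z .$$

Flipping one coordinate of one $\omega_h$ changes a single transition probability per episode, by $2\kappa/(mH)$. These probabilities lie in $[1/(2H),1/2]$. The bound $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$ and the chain rule show that $K$ episodes have divergence at most $16K\kappa^2/(m^2H)$. Under the stated budget this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

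For uniformly random $\omega$, each coordinate is thus wrong with probability at least $1/4$. So $\mathbb EZ\ge1/4$, and $\Pr(Z>1/8)\ge1/7$. Some fixed $\omega$ attains this probability, and $Z>1/8$ implies suboptimality greater than $\epsilon$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Counting lemma). *Let $\nu_1,\dots,\nu_N$ be probability measures on state-action pairs, with $N\le n$. Let each $e_j$ be a difference of two elements of $\mathcal L$, and put $a_{ij}=\int|e_j|\,d\nu_i$. Suppose that $v_i\in[1/H,32]$, $M\ge1$, and*
$$\sum_{i<j}\frac{a_{ij}^2}{a_{ij}+v_i}\le M\quad\text{for every }j .$$
*Then $\sum_ja_{jj}\lesssim\sqrt{dM\iota_n^3\sum_jv_j}+dM\iota_n^3$.*

*Proof.* We may assume that the features span $\mathbb R^d$. Choose $z^1,\dots,z^d$ whose feature determinant is, in absolute value, at least half the supremum. By Cramer's rule, $\phi(z)=\sum_lc_l(z)\phi(z^l)$ with $|c_l(z)|\le2$. Thus $e_j(z)=\langle c(z),\vartheta_j\rangle$, where $\vartheta_j=(e_j(z^l))_l$ has norm at most $\sqrt d$. Let $x_j=\int\operatorname{sign}(e_j)\,c\,d\nu_j$. Then
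$$\|x_j\|\le2\sqrt d,\qquad \langle x_j,\vartheta_j\rangle=a_{jj},\qquad |\langle x_i,\vartheta_j\rangle|\le a_{ij}.$$

Indices with $a_{jj}\le1/n$ contribute at most $1$. Split the others into $O(\iota_n^2)$ groups on which $a_{jj}\in(\alpha,2\alpha]$ and $v_j\in(v/2,v]$, where $\alpha$ and $v$ are powers of two. Fix a group $J$, noting that $1/(2n)\le\alpha\le1$. The function $a\mapsto a^2/(a+v)$ is increasing, so for $j\in J$,
$$\sum_{i\in J,\ i<j}\min\{a_{ij}^2/\alpha^2,1\}\le T:=M(\alpha+v)/\alpha^2 .$$

Place the indices of $J$, in increasing order, into $\lfloor T\rfloor+1$ bins. Put $j$ in a bin whose current members contribute less than $1$ to this sum. Such a bin exists by the pigeonhole principle. Over the earlier members of its bin, $j$ then satisfies $\sum_ia_{ij}^2<\alpha^2$.

Within one bin, let $\Lambda_j=(\alpha^2/d)\mathbf I+\sum_{i<j}x_ix_i^\top$. Then $\|\vartheta_j\|_{\Lambda_j}^2\le2\alpha^2$, while $\langle x_j,\vartheta_j\rangle>\alpha$. Hence $\|x_j\|_{\Lambda_j^{-1}}^2\ge1/2$, and each member multiplies the determinant by at least $3/2$. The determinant grows in total by a factor of at most $(1+4nd^2/\alpha^2)^d$. Each bin therefore has at most $L=O(d\iota_n)$ members.

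It follows that $|J|\le L(1+T)$. With $X=\alpha|J|$, this reads $X^2\le L(\alpha+M)X+LMv|J|$. Since $v|J|\le2\sum_{j\in J}v_j$,
$$\sum_{j\in J}a_{jj}\le2X\le4LM+2\sqrt{2LM\sum_{j\in J}v_j}.$$
Summing over the groups with Cauchy–Schwarz proves the lemma. ∎

**Lemma C.2** (Total variance). *In the rescaled MDP, $\mathbb E_\pi\sum_h\sigma_h^{\star2}(z_h)\le2$ for every policy $\pi$.*

*Proof.* We have $1\ge V_h^\star(s)\ge P_hV_{h+1}^\star(s,a)\ge0$. Shifting the index in the sum of second moments gives
$$\mathbb E_\pi\sum_h\sigma_h^{\star2}\le\mathbb E_\pi\sum_h\big[V_h^\star(s_h)^2-(P_hV_{h+1}^\star(z_h))^2\big]\le2\,\mathbb E_\pi\sum_h\big[V_h^\star(s_h)-P_hV_{h+1}^\star(z_h)\big].$$
The last expression telescopes to $2V_1^\star(s_1)\le2$. ∎
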